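# THE STRENGTH OF COEFFICIENT ROUNDING FOR THE BIPARTITE BOOLEAN QUADRIC POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sripratak, Punnen and Stephen use a rounding operation to turn valid inequalities of the Boolean quadric polytope $\mathrm{QP}^{m+n}$ into valid inequalities of the bipartite Boolean quadric polytope $\mathrm{BQP}^{m,n}$. They find that the rounded clique and cut inequalities add nothing to the linear relaxation. We determine, up to a constant factor, what is gained by rounding *all* facets of $\mathrm{QP}^{m+n}$.

With objective values measured from their average, the worst-case integrality ratio of the resulting relaxation lies between $3/2$ and an absolute constant for all $2\le m\le n$. By comparison, the trivial, odd-cycle and $I_{ll22}$ Bell inequalities leave a worst-case ratio of at least $\sqrt m/4$. If the matrix of quadratic coefficients has entries in $\{0,\pm1\}$ and at least $D$ nonzeros in each row and column, the rounded facets give ratio $1+O(D^{-1/6})$. We also show that every facet of $\mathrm{BQP}^{m,n}$ lifts to an inequality defining a facet of both $\mathrm{BQP}^{m+8,n+9}$ and $\mathrm{QP}^{m+n+17}$.

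*Key words and phrases.* Boolean quadric polytope, rounding, facets, integrality ratio, Bell inequalities.

## 1. Introduction

This paper concerns the transfer of facets from the Boolean quadric polytope to its bipartite counterpart. Let $I=\{1,\dots,m\}$ and $J=\{1,\dots,n\}$ with $m\le n$, and let $Q=(q_{i,j})$ be a real $m\times n$ matrix. The underlying optimization problem, known as BQP01, is

$$\text{Maximize } f(x,y)=x^TQy+cx+dy+c_0\quad\text{subject to } x\in\{0,1\}^m,\ y\in\{0,1\}^n.$$

Writing $z_{i,j}=x_iy_j$ makes $f$ an affine function of $\omega=(x,y,z)$. The convex hull of the feasible points $\omega$ is the *bipartite Boolean quadric polytope* $\mathrm{BQP}^{m,n}$. Its linear relaxation $\mathrm{BQP}^{m,n}_{LP}$ is given by the *trivial inequalities*

$$z_{i,j}\ge0,\qquad z_{i,j}\le x_i,\qquad z_{i,j}\le y_j,\qquad x_i+y_j-z_{i,j}\le1. \tag{1.1}$$

If the products $x_ix_{i'}$ and $y_jy_{j'}$ also receive coordinates, we get the *Boolean quadric polytope* $\mathrm{QP}^{m+n}$ of Padberg [10].

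Much more is known about $\mathrm{QP}^{m+n}$, so it is natural to try to reuse its facets. Triangular elimination, due to Avis, Imai, Ito and Sasaki [2], does this by adding a variable for each unwanted product. Sripratak, Punnen and Stephen [11] proposed an operation that adds no variables. In an inequality $\alpha\tau\le\alpha_0$ for $\mathrm{QP}^{m+n}$, they replace each unwanted product by $0$ if its coefficient is positive and by $1$ if it is negative. They call this *rounding*, and show that the rounded clique and cut inequalities are implied by (1.1). These examples do not tell us whether the weakness lies in the operation or in the two families.

To settle this, we study the *rounding closure* $\mathrm R^{m,n}$, the set of points that satisfy the rounded form of every facet of $\mathrm{QP}^{m+n}$. We judge it by its worst-case bound, as Goemans [8] did for classes of inequalities for the travelling salesman problem. Let $M(f)$ and $A(f)$ be the maximum and the average of $f$ over the binary points, and put $W(f)=M(f)-A(f)$. For nonconstant $f$, the *integrality ratio* of a relaxation $X$ is

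$$\rho(X,f)=\frac{\max_{\omega\in X}f(\omega)-A(f)}{W(f)}.$$

Gaps of square-root order are known for (1.1); see Boland et al. [5]. Semidefinite relaxations of bilinear forms achieve a constant ratio by Grothendieck's inequality [1]. We are not aware of earlier work on $\mathrm R^{m,n}$.

We prove that there is an absolute constant $C'$ such that

$$\frac32\ \le\ \sup_f\rho(\mathrm R^{m,n},f)\ \le\ C'\qquad\text{for all } 2\le m\le n.$$

The lower bound comes from a single 4-cycle (Theorem 3.3). The upper bound follows from an estimate that also makes $\mathrm R^{m,n}$ asymptotically exact when $Q$ is a $\{0,\pm1\}$-matrix with many nonzeros in every row and column (Theorem 3.6 and Corollary 3.7). In addition, rounding produces a lifting of every facet of $\mathrm{BQP}^{m,n}$ once seventeen variables are added (Theorem 3.1).

## 2. Basic Properties of the Rounding Closure

### 2.1. Inequalities as Polynomials

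As in [6], we represent an inequality by its slack. A *polynomial* will always be a multilinear polynomial of degree at most two in $x$ and $y$. It is *nonnegative* if it is nonnegative at all binary points, and hence on $[0,1]^{m+n}$. Its *zeros* are the binary points where it vanishes.

A pair $e$ of variables is *internal* if both are $x$-variables or both are $y$-variables. We write $p_e$ for the coefficient of their product in $p$. We call $p$ *bipartite* if $p_e=0$ for all internal $e$, and we identify bipartite polynomials with affine functions of $\omega$. Deleting the internal products from $p$ leaves a bipartite polynomial $p^b$.

A *facet polynomial* is a polynomial $p$ such that $p\ge0$ defines a facet of $\mathrm{QP}^{m+n}$. Since $\mathrm{QP}^{m+n}$ is a full-dimensional polytope, we have two standard facts.

- **(F1)** Every nonnegative polynomial is a sum of facet polynomials.
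- **(F2)** A polynomial that vanishes at all zeros of a facet polynomial $p$ is a multiple of $p$.

In this notation, Definition 3.11 of [11] reads as follows.

**Definition 2.1.** The *rounding* of $p$ is
$$\tilde p=p^b+\sum_{e\text{ internal}}\max\{p_e,0\}.$$
Accordingly, $\mathrm R^{m,n}=\{\omega:\tilde p(\omega)\ge0\text{ for every facet polynomial }p\}$.

Every product of variables lies between $0$ and $1$, so

$$\tilde p(x,y)=p(x,y)+\psi_1(x)+\psi_2(y)\quad\text{with }\psi_1,\psi_2\text{ nonnegative}. \tag{2.1}$$

The inequalities (1.1) define facets of $\mathrm{QP}^{m+n}$ [10] and are unchanged by rounding. Therefore
$$\mathrm{BQP}^{m,n}\subseteq\mathrm R^{m,n}\subseteq\mathrm{BQP}^{m,n}_{LP}.$$

Given a binary point, the *literals at that point* are the functions $\xi_i\in\{x_i,1-x_i\}$ and $\eta_j\in\{y_j,1-y_j\}$ that vanish there. In the literals at one of its zeros, a nonnegative bipartite polynomial has the form

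$$a\xi+b\eta+\xi^TS\eta,\qquad a\ge0,\ b\ge0. \tag{2.2}$$

The entries of $S$ agree with the original quadratic coefficients up to sign. For any vector $u$, we write $|u|$ for the sum of its entries and $u(T)$ for the sum over an index set $T$.

### 2.2. The Loss Caused by Rounding

For an internal pair $e$, an *$e$-square* is a set of four binary points that agree outside $e$. An inequality that is tight on an $e$-square has coefficient zero on $e$. Arguments of this kind are common in facet proofs, see for example [4]. We need a quantitative version.

**Definition 2.2.** For a nonnegative polynomial $s$, let $\sigma_e(s)$ be the minimum, over all $e$-squares, of the sum of the four values of $s$. Put $\sigma(s)=\sum_{e\text{ internal}}\sigma_e(s)$.

**Lemma 2.3.** *Let $s$ be a nonnegative polynomial.*

(i) *If $s=\sum_tp^t$ with every $p^t$ nonnegative, then $\sum_t|p^t_e|\le\sigma_e(s)$ for each internal pair $e$.*

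(ii) *Let $\bar s$ be obtained from $s$ by substituting $1/2$ for the variables in a set $U$. If $\bar s$ is bipartite, then $\bar s(\omega)\ge-\sigma(s)$ for all $\omega\in\mathrm R^{m,n}$.*

*Proof.* The coefficient $p_e^t$ is the alternating sum of $p^t$ over any $e$-square. Thus $|p_e^t|$ is at most the sum of $p^t$ over that square. Adding over $t$ gives (i).

By (F1), we may take the $p^t$ to be facet polynomials. For $\omega\in\mathrm R^{m,n}$, part (i) then gives
$$0\le\sum_t\tilde p^{\,t}(\omega)\le s^b(\omega)+\sigma(s).$$
Apply this to the $2^{|U|}$ polynomials obtained from $s$ by complementing a subset of the variables in $U$. They are nonnegative, they have the same value of $\sigma$, and their average is $\bar s$. The map $s\mapsto s^b$ is linear and fixes $\bar s$, so averaging proves (ii). $\square$

The lemma lets us derive inequalities for $\mathrm R^{m,n}$ without identifying the facets that imply them.

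### 2.3. The Ratio Left by the Known Families

For comparison, we record the strength of the families in [11]. Besides (1.1), these are the odd-cycle inequalities, the $I_{ll22}$ Bell inequalities (see [3]), and the rounded clique and cut inequalities. In the rounded families, the matrix of $z$-coefficients has rank at most one. The proof combines the classical treatment of unimodular functions [9] with random signs as in [5].

**Proposition 2.4.** *Let $X$ be defined by (1.1), the odd-cycle inequalities, the $I_{ll22}$ inequalities on any choice of variables, and all valid inequalities whose matrix of $z$-coefficients has rank at most one. Then $\rho(X,f)\ge\sqrt m/4$ for some $f$ with $Q\in\{\pm1\}^{m\times n}$.*

*Proof.* We first show that the last family is implied by (1.1). Complementing variables preserves (1.1) and lets us assume that all $z$-coefficients of the slack are nonpositive. For $(x,y,z)\in\mathrm{BQP}^{m,n}_{LP}$, the slack then does not increase when each $z_{i,j}$ is raised to $\min\{x_i,y_j\}$. The new point lies in $\mathrm{BQP}^{m,n}$, because it is the expected outcome of rounding $x$ and $y$ at a common uniform threshold.

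Now choose the signs $q_{i,j}$ independently at random, and let $f=\sum q_{i,j}(x_i-\frac12)(y_j-\frac12)$. Then $A(f)=0$. By Hoeffding's inequality, $W(f)>n\sqrt m/2$ has probability at most $2^{m+n}e^{-2n}<1$. Fix $Q$ with $W(f)\le n\sqrt m/2$.

The point with $x_i=y_j=\frac12$ and $z_{i,j}=\frac14+\frac18q_{i,j}$ satisfies (1.1) and has objective value $mn/8$. We compare its slacks with those at the centre $(\frac12,\frac12,\frac14)$.

- An odd-cycle inequality on $k\ge4$ edges has slack $(k-2)/4$ at the centre. This changes by at most $k/8$.
- An $I_{ll22}$ inequality has slack $(l^2-l+2)/8$ at the centre. This changes by at most $(l^2+3l-2)/16$, leaving at least $(l-2)(l-3)/16\ge0$.

Hence the point lies in $X$. $\square$

## 3. Facets and Valid Inequalities Obtained from Rounding

### 3.1. Facets Common to the Two Polytopes

A bipartite facet polynomial is its own rounding. By (F2), it also defines a facet of the bipartite polytope. We show that such polynomials are plentiful. The construction uses a family of disjoint subcubes, a device that also occurs in the Bell inequalities of Cruzeiro and Gisin [7].

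**Theorem 3.1.** *Let $g\ge0$ define a facet of $\mathrm{BQP}^{m,n}$. There is a bipartite polynomial $p$ such that $p\ge0$ defines a facet of both $\mathrm{BQP}^{m+8,n+9}$ and $\mathrm{QP}^{m+n+17}$, and $p$ reduces to $g$ under a binary assignment of the seventeen new variables. The assignment does not depend on $g$.*

*Proof.* Define a tournament on $T=\mathbb Z_7\cup\{\infty\}$. On $\mathbb Z_7$ take the Paley tournament, in which $k\to l$ if $l-k\in\{1,2,4\}$. Add the arcs $0\to\infty$ and $\infty\to k$ for $k=1,\dots,6$. Let $T_1=\{1,2,4\}$ and $T_2=T\setminus T_1$.

Each nonzero element of $\mathbb Z_7$ is a difference of two elements of $T_1$. It follows that any two vertices of $T$ have a common out-neighbour, and that every vertex has an out-neighbour in $T_1$. Every vertex also has an in-neighbour.

Add variables $u_k$ for $k\in T$ on the $x$-side, and $v_k$ for $k\in T\cup\{*\}$ on the $y$-side. Put
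$$L_*(u)=1-|u|,\qquad L_k(u)=u_k-\sum_{l:\,k\to l}u_l\quad(k\in T),$$
$$G(u,v)=1-\sum_{k\in T\cup\{*\}}v_kL_k(u).$$
At a binary point, each $L_k$ is an integer not exceeding $1$. Since $T$ is a tournament, at most one of the nine is positive. Thus $G$ is nonnegative. Moreover, if $G=0$, then either $u=0$ and $v_*=1$, or $u_k=v_k=1$ for some $k\in T$.

Write $g$ in the form (2.2), let $N=\sum|S_{i,j}|$, and define
$$s=v_*\,a\xi+(1-u_0)\,b\eta+\xi^TS\eta+N\Big(v(T_2)|\xi|+u(T_1)|\eta|+G(u,v)\Big).$$
At a binary point, the expression in the large parentheses is a nonnegative integer. If it is positive, then $s\ge0$ by the choice of $N$. Suppose it is zero. If $u=0$ and $v_*=1$, then $s=g\ge0$. Otherwise $u_k=v_k=1$ for some $k\in T$. This forces $\xi=0$ or $\eta=0$, and again $s\ge0$. Hence $s$ is nonnegative.

The following table gives a square of zeros of $s$ for every internal pair. The pair varies, the variables in the second column equal $1$, and all other entries of $\xi,\eta,u,v$ equal $0$.

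| Pair | Variables equal to 1 |
|---|---|
| $\xi_i,\ \xi_{i'}$ | $u_1,v_1$ |
| $\xi_i,\ u_k$ | $u_l,v_l$, where $l\in T_1$ and $k\to l$ |
| $u_k,\ u_{k'}$ | $u_l,v_l$, where $k\to l$ and $k'\to l$ |
| $\eta_j,\ \eta_{j'}$ | $u_0,v_0$ |
| $\eta_j,\ v_k$ with $k\in\{1,2,4,\infty,*\}$ | $u_0,v_0$ |
| $\eta_j,\ v_k$ with $k\in\{3,5,6\}$ | $u_0,u_k,v_0$ |
| $\eta_j,\ v_0$ | $u_0,u_\infty,v_\infty$ |
| $v_k,\ v_{k'}$ with $k,k'\in T$ | $v_*$ |
| $v_*,\ v_k$ | $u_l,v_l$, where $l\to k$ |

So $\sigma(s)=0$. By (F1) and Lemma 2.3(i), $s$ is a sum of bipartite facet polynomials. Set $v_*=1$ and the other sixteen new variables to $0$. Then $s$ becomes $g$, and the summands become nonnegative bipartite polynomials adding up to $g$. Since $g$ defines a facet, one of them is a positive multiple of $g$. Rescaling the corresponding summand gives $p$. $\square$

**Corollary 3.2.** *$\mathrm{BQP}^{m,n}$ is affinely isomorphic to a face of $\mathrm R^{m+8,n+9}$.*

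*Proof.* The assignment in Theorem 3.1 defines a face. On this face, (1.1) determines every product involving a new variable. The remaining coordinates satisfy all facet inequalities of $\mathrm{BQP}^{m,n}$, and every binary point occurs. $\square$

### 3.2. Odd-Cycle Inequalities

It is essential in Corollary 3.2 that the new variables are fixed. When they are free, no number of them allows rounding to recover even the 4-cycle inequality

$$g:=x_1+y_1-z_{1,1}-z_{1,2}-z_{2,1}+z_{2,2}\ge0, \tag{3.1}$$

which is also the $I_{2222}$ Bell inequality.

**Theorem 3.3.** *Let $2\le m\le n$. Define $\omega^*$ by $x_i=y_j=\frac12$ for all $i,j$,*
$$z_{1,1}=z_{1,2}=z_{2,1}=\tfrac7{16},\qquad z_{2,2}=\tfrac1{16},$$
*and $z_{i,j}=\frac14$ otherwise. Then $\omega^*\in\mathrm R^{m,n}$. Consequently, $\rho(\mathrm R^{m,n},-g)\ge3/2$.*

*Proof.* Let $p$ be a facet polynomial. We show that $\tilde p(\omega^*)\ge0$.

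At a binary point, the number of false statements among
$$x_1=y_1,\qquad x_1=y_2,\qquad x_2=y_1,\qquad x_2\ne y_2 \tag{3.2}$$
equals $1+2g$. In particular, $g\in\{0,1\}$. On binary points we also have
$$g=(x_1-y_1)(x_1-y_2)+(y_1-x_2)(y_1-y_2).$$
The two summands are nonnegative and linearly independent. If $g$ vanished at every zero of $p$, both summands would vanish there too, contrary to (F2). So $p$ has a zero $(x^0,y^0)$ at which exactly one statement in (3.2) is true.

By (2.1), for all binary $x$ and $y$,
$$\tilde p(x^0,y)+\tilde p(x,y^0)\ \ge\ \psi_1(x^0)+\psi_2(y^0)\ =\ \tilde p(x^0,y^0). \tag{3.3}$$
Use the affine coordinates $(\xi,\eta,\zeta)$, where $\xi,\eta$ are the literals at $(x^0,y^0)$ and $\zeta_{i,j}$ linearizes $\xi_i\eta_j$. Then (3.3) says that $\tilde p$ is nonnegative at the point
$$(\xi,\eta,0)=(\xi,0,0)+(0,\eta,0)-(0,0,0)$$
for all binary $\xi,\eta$. By convexity, this holds for all $\xi\in[0,1]^m$ and $\eta\in[0,1]^n$.

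In these coordinates, $\omega^*$ has $\xi_i=\eta_j=\frac12$. It has $\zeta_{i,j}=\frac7{16}$ for the pair whose statement in (3.2) is true at $(x^0,y^0)$, and $\zeta_{i,j}=\frac1{16}$ for the other three pairs. All remaining entries of $\zeta$ are $\frac14$. After relabelling, the first pair is $(2,2)$.

Consider the following ten points. In each triple, the third entry is the common value of all coordinates with index at least $3$, if there are any.

| Weight | $\xi$ | $\eta$ | $\zeta$ |
|---|---|---|---|
| 1 | $(1,0,1)$ | $(1,0,1)$ | $\xi\eta^T$ |
| 1 | $(0,1,1)$ | $(0,1,1)$ | $\xi\eta^T$ |
| 1 | $(1,1,1)$ | $(0,1,1)$ | $\xi\eta^T$ |
| 1 | $(0,1,1)$ | $(1,1,1)$ | $\xi\eta^T$ |
| 1 | $(1,0,0)$ | $(0,0,1)$ | $\xi\eta^T$ |
| 1 | $(0,0,1)$ | $(1,0,0)$ | $\xi\eta^T$ |
| 1 | $(1,1,0)$ | $(0,0,1)$ | $\xi\eta^T$ |
| 1 | $(0,0,1)$ | $(1,1,0)$ | $\xi\eta^T$ |
| 4 | $(0,1,0)$ | $(0,1,0)$ | $\xi\eta^T$ |
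| 4 | $(1,0,\frac12)$ | $(1,0,\frac12)$ | $0$ |

The first nine are vertices of $\mathrm{BQP}^{m,n}$, and the last has $\zeta=0$. So $\tilde p$ is nonnegative at all ten. The weights add up to $16$, and the weighted sums of $\xi$, $\eta$ and $\zeta$ are
$$(8,8,8),\qquad(8,8,8),\qquad\begin{pmatrix}1&1&4\\1&7&4\\4&4&4\end{pmatrix}.$$
Hence $\omega^*$ is a convex combination of the ten points, and $\tilde p(\omega^*)\ge0$.

Finally, $M(-g)=0$, $A(-g)=-\frac12$ and $-g(\omega^*)=\frac14$, which gives the ratio. $\square$

The proof uses only (2.1). The same lower bound therefore holds for every rule that cancels the internal products of a facet by adding valid inequalities in $x$ alone and in $y$ alone. One example is the replacement of $x_ix_{i'}$ by $x_i$ instead of by $1$.

### 3.3. Valid Inequalities for an Arbitrary Objective

We now bound an arbitrary objective over $\mathrm R^{m,n}$. The bound involves
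$$\delta_I=\sum_{i\in I}\max_{j}|q_{i,j}|,\qquad\delta_J=\sum_{j\in J}\max_{i}|q_{i,j}|,\qquad\delta(f)=\delta_I+\delta_J.$$

The plan is to modify $M(f)-f$ so that it vanishes on a square for every internal pair of its variables, and then to apply Lemma 2.3. In the form (2.2), this requires cancelling any two linear terms on one side. Auxiliary variables will choose the two terms, in such a way that the cancellation averages to zero.

#### 3.3.1. Selecting a pair

Let $K=3^\ell$ with $\ell\ge0$. Let $h$ range over the $H=3K$ affine maps $\mathbb F_3^\ell\to\mathbb F_3$. We use $9K$ binary variables $u_{h,t}$ with $t\in\mathbb F_3$. The three variables with the same $h$ form a *layer*.

For $k\in\mathbb F_3^\ell$, let $w^k_{h,t}=-2$ if $t=h(k)$, and $w^k_{h,t}=1$ otherwise. Define
$$\gamma_k(u)=\frac{\langle w^k,u\rangle}H,\qquad\mu(u)=\frac{|u|}H,\qquad\chi(u)=\frac1H\sum_h\big(u_{h,0}u_{h,1}+u_{h,0}u_{h,2}+u_{h,1}u_{h,2}\big).$$
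At $u=(\frac12,\dots,\frac12)$, these take the values $0$, $\frac32$ and $\frac34$.

**Lemma 3.4.**

(i) *For any $k,k'$, possibly equal, there is a binary $u$ with $\gamma_k(u)=\gamma_{k'}(u)=1$ and $\chi(u)=0$.*

(ii) *For binary $u$ and all $k$, we have $\gamma_k(u)\le1+\chi(u)$.*

(iii) *For binary $u$, we have $\sum_k\gamma_k(u)^2\le4\min\{1,\mu(u)\}$.*

*Proof.* For (i), set exactly one variable $u_{h,t}$ to $1$ in each layer, with $t\notin\{h(k),h(k')\}$.

For (ii), a layer contributes at most $2$ to $\langle w^k,u\rangle$. It contributes at most $1$ unless two of its variables equal $1$.

For (iii), a layer contributes $6$ to $\langle w^k,w^{k'}\rangle$ if $h(k)=h(k')$, and $-3$ otherwise. When $k\ne k'$, the first case occurs for exactly one third of the layers. So the vectors $w^k$ are orthogonal, with squared norm $6H$.

Let $u'$ be obtained from $u$ by subtracting the mean in each layer. Then $\langle w^k,u\rangle=\langle w^k,u'\rangle$. A layer contributes at most $\frac23$ to $\|u'\|^2$, and contributes nothing if $u$ vanishes on it. Bessel's inequality gives
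$$\sum_k\langle w^k,u\rangle^2\le6H\cdot\tfrac23\min\{H,|u|\}.\qquad\square$$

#### 3.3.2. Objectives with unused variables

**Proposition 3.5.** *Let $K$ be a power of $3$ with $9K<m$, and let $0<\varepsilon\le1$. Suppose that $9K$ of the $x$-variables and $9K$ of the $y$-variables do not occur in $f$. Then every $\omega\in\mathrm R^{m,n}$ satisfies*
$$f(\omega)\le M(f)+4\varepsilon W(f)+\frac{252\,m}{K\varepsilon}\,\delta(f).$$

*Proof.* Call these unused $x$-variables $u$ and these unused $y$-variables $v$, and index both as in Section 3.3.1. In this proof, $i$ and $j$ range over the other variables.

**Step 1: the linear terms.** Write $M(f)-f$ in the form (2.2), using the literals at an optimal point. Consider the four points where each of $\xi,\eta$ is all zeros or all ones. The average of $M(f)-f$ over them is $W(f)$. Two of the values are $|a|$ and $|b|$, and the others are nonnegative. Thus
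$$|a|+|b|\le4W(f). \tag{3.4}$$

If some $a_i$ exceeds $\sum_j|q_{i,j}|$, lower it to this value. The polynomial stays nonnegative, since it is still nondecreasing in $\xi_i$ and is unchanged at $\xi_i=0$. Treat all $a_i$ and $b_j$ in this way, one at a time, and keep their names. We obtain a nonnegative polynomial
$$s_0=a\xi+b\eta+\xi^TS\eta,\qquad0\le a_i\le\sum_j|q_{i,j}|,\quad0\le b_j\le\sum_i|q_{i,j}|.$$
It satisfies (3.4), and $s_0\le M(f)-f$ on $\mathrm{BQP}^{m,n}_{LP}$.

**Step 2: classes of rows and columns.** Partition the rows into $K$ classes $I_k$, $k\in\mathbb F_3^\ell$, each of size at most $2m/K$. Empty classes are allowed.

Give column $j$ the weight $\max_i|q_{i,j}|$. Form $K$ classes $J_k$ by taking the columns in order of nonincreasing weight and placing each in a currently lightest class. A class with two or more columns has weight at most $2\delta_J/K$. Indeed, it weighed at most $\delta_J/K$ before receiving its last column, and that column is no heavier than its first.

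Write $k(i)$ and $k(j)$ for the classes of row $i$ and column $j$, and put
$$r_i=\max_k\sum_{j\in J_k}|q_{i,j}|,\qquad r'_j=\max_k\sum_{i\in I_k}|q_{i,j}|,\qquad\Delta=|r|+|r'|.$$
Then $r_i\le\max_j|q_{i,j}|+2\delta_J/K$ and $r'_j\le(2m/K)\max_i|q_{i,j}|$. Together with Step 1, this gives
$$\Delta\le\frac{4m}K\,\delta(f),\qquad a(I_k)\le\Delta,\qquad b(J_k)\le\Delta. \tag{3.5}$$

**Step 3: a nonnegative polynomial.** Let $\lambda_k=(1+\varepsilon)(1-\gamma_k)$, and define
$$\begin{aligned}s={}&\sum_ia_i\xi_i\lambda_{k(i)}(v)+\sum_jb_j\eta_j\lambda_{k(j)}(u)+\xi^TS\eta\\&+\frac4\varepsilon\big(\mu(u)\,r\xi+\mu(v)\,r'\eta\big)+6\Delta\big(\chi(u)+\chi(v)\big).\end{aligned}$$
This is multilinear of degree at most two. To see that it is nonnegative, fix a binary point, and let $\theta_k$ be the number in $[0,1]$ nearest to $\lambda_k$. We have
$$1-\theta_k\le\max\{0,(1+\varepsilon)\gamma_k-\varepsilon\}\le\frac{(1+\varepsilon)^2\gamma_k^2}{4\varepsilon}\le\frac{\gamma_k^2}\varepsilon.$$
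Hence Lemma 3.4(iii) yields
$$\sum_k\big(1-\theta_k(u)\big)\le\frac4\varepsilon\mu(u), \tag{3.6}$$
and likewise for $v$.

Put $\xi'_i=\theta_{k(i)}(v)\xi_i$ and $\eta'_j=\theta_{k(j)}(u)\eta_j$. We have $\lambda_k\ge\theta_k$ unless $\gamma_k>1$. By Lemma 3.4(iii), at most three indices $k$ have $\gamma_k>1$. For each of them, $\lambda_k\ge\theta_k-2\chi$ by Lemma 3.4(ii). Using (3.5), we obtain
$$\sum_ia_i\xi_i\lambda_{k(i)}(v)+6\Delta\chi(v)\ge a\xi',\qquad\sum_jb_j\eta_j\lambda_{k(j)}(u)+6\Delta\chi(u)\ge b\eta'.$$
Since $1-\theta\theta'\le(1-\theta)+(1-\theta')$ on $[0,1]^2$, inequality (3.6) gives
$$\begin{aligned}\big|\xi^TS\eta-\xi'^TS\eta'\big|&\le\sum_{i,j}|q_{i,j}|\Big(\xi_i\big(1-\theta_{k(j)}(u)\big)+\eta_j\big(1-\theta_{k(i)}(v)\big)\Big)\\&\le\frac4\varepsilon\big(\mu(u)\,r\xi+\mu(v)\,r'\eta\big).\end{aligned}$$
These estimates show that $s\ge s_0(\xi',\eta')$. The right-hand side is nonnegative because $(\xi',\eta')$ lies in the unit cube.

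**Step 4: squares.** There are three kinds of internal pairs on the $y$-side. In each case, the entries of $\xi,\eta,u,v$ that are not mentioned are $0$.

- For $\{\eta_j,\eta_{j'}\}$, choose $u$ by Lemma 3.4(i) for $k(j)$ and $k(j')$. Then $s$ vanishes on the square.
- For $\{\eta_j,v_{h,t}\}$, choose $u$ by Lemma 3.4(i) with $k=k'=k(j)$. Then $s$ vanishes at three corners and equals $4r'_j/(\varepsilon H)$ at the fourth.
- For two entries of $v$, we have $s=6\Delta\chi(v)$ on the square. The four values add up to $6\Delta/H$ if the entries share a layer, and to $0$ otherwise.

There are $3H$ entries of $v$, and $3H$ pairs of them share a layer. So the $y$-side contributes at most $12|r'|/\varepsilon+18\Delta$ to $\sigma(s)$. The $x$-side is symmetric, and therefore
$$\sigma(s)\le12\Delta/\varepsilon+36\Delta.$$

**Step 5: averaging.** Substituting $\frac12$ for all entries of $u$ and $v$ gives the bipartite polynomial
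$$\bar s=s_0+\varepsilon(a\xi+b\eta)+\frac6\varepsilon(r\xi+r'\eta)+9\Delta.$$
At $\omega\in\mathrm R^{m,n}$, all literals lie in $[0,1]$. By Lemma 2.3(ii) and (3.4),
$$M(f)-f(\omega)\ge s_0(\omega)\ge-4\varepsilon W(f)-\frac{18\Delta}\varepsilon-45\Delta\ge-4\varepsilon W(f)-\frac{63\Delta}\varepsilon.$$
The result follows from (3.5). $\square$

#### 3.3.3. General objectives

We remove the assumption on unused variables by choosing them at random.

**Theorem 3.6.** *Let $m\le n$ and $0<\varepsilon\le\frac14$. For every objective $f$ of BQP01,*
$$\max_{\omega\in\mathrm R^{m,n}}f(\omega)\le M(f)+16\,\varepsilon W(f)+\frac{14000}{\varepsilon^2}\,\delta(f).$$

*Proof.* Fix $\omega\in\mathrm R^{m,n}$, and write $M,A,W,\delta$ for the parameters of $f$.

**Case 1: $\varepsilon m<9$.** Replacing each $z_{i,j}$ by $x_iy_j$ moves $\omega$ into $\mathrm{BQP}^{m,n}$. This changes $f$ by at most $\sum|q_{i,j}|\le m\delta\le9\delta/\varepsilon$, which suffices.

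**Case 2: $\varepsilon m\ge9$.** Choose a power $K$ of $3$ with $\varepsilon m/27<K\le\varepsilon m/9$. Put $\beta=9K/m$ and $\beta'=9K/n$, so that $\beta'\le\beta\le\varepsilon$.

Choose $9K$ variables on each side, uniformly and independently for the two sides. Let $f'$ be obtained from $f$ by substituting $\frac12$ for them. Then $A(f')=A$, $M(f')\le M$ and $\delta(f')\le\delta$. Proposition 3.5 gives
$$f'(\omega)-A\le W+E,\qquad\text{where }E=4\varepsilon W+6804\,\delta/\varepsilon^2. \tag{3.7}$$

Write $f=A+f_1+f_2+f_3$, where $f_1$ is linear in $x-\frac12$, $f_2$ is linear in $y-\frac12$, and
$$f_3=\sum_{i,j}q_{i,j}(x_i-\tfrac12)(y_j-\tfrac12).$$
On the unit cube, $f_1(x)=f(x,\frac12)-A\le W$. Complementing $x$ reverses the sign of $f_1$, so $|f_1(\omega)|\le W$. Similarly, $|f_2(\omega)|\le W$.

Taking the expectation in (3.7) yields
$$(1-\beta)f_1(\omega)+(1-\beta')f_2(\omega)+(1-\beta)(1-\beta')f_3(\omega)\le W+E.$$
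It follows that
$$(1-\beta)(1-\beta')\big(f(\omega)-A\big)\le(1+2\beta)W+E.$$
For $\beta\le\frac14$ we have $(1-\beta)^{-2}\le1+4\beta\le2$ and $(1+2\beta)(1+4\beta)\le1+8\beta$. Hence
$$f(\omega)-A\le(1+8\beta)W+2E\le W+16\varepsilon W+13608\,\delta/\varepsilon^2.\qquad\square$$

**Corollary 3.7.** *There is an absolute constant $C$ such that, for all $m\le n$ and all nonconstant $f$,*
$$\rho(\mathrm R^{m,n},f)\le1+C\left(\frac{\delta(f)}{W(f)}\right)^{1/3}\le1+2C.$$
*If $Q\in\{0,\pm1\}^{m\times n}$ has at least $D\ge1$ nonzero entries in every row and column, then $\rho(\mathrm R^{m,n},f)=1+O(D^{-1/6})$, uniformly in $m$, $n$ and the linear terms of $f$.*

*Proof.* The average of $f$ over a binary point and its complement is $A(f)+f_3$. Thus $W(f)\ge\max f_3$. For a uniformly random $X\in\{\pm1\}^m$, this gives
$$4W(f)\ \ge\ \sum_j\mathbb E\Big|\sum_iq_{i,j}X_i\Big|\ \ge\ \delta_J. \tag{3.8}$$
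The second step is Jensen's inequality, conditioned on the sign that multiplies a largest entry of column $j$. By symmetry $\delta_I\le4W(f)$, so $\delta(f)\le8W(f)$.

If $\delta(f)=0$, the ratio is $1$. Otherwise apply Theorem 3.6 with $\varepsilon=\frac18(\delta(f)/W(f))^{1/3}\le\frac14$.

Under the last hypothesis, $\delta(f)=m+n\le2n$. Khintchine's inequality applied in (3.8) gives $W(f)=\Omega(n\sqrt D)$. Therefore $\delta(f)/W(f)=O(D^{-1/2})$. $\square$

In particular, on the instances of Proposition 2.4 the rounded facets reduce the ratio from at least $\sqrt m/4$ to $1+O(m^{-1/6})$.

## 4. Conclusion

The negative results of [11] on rounded clique and cut inequalities reflect the rank-one structure of those families. Applied to all facets of $\mathrm{QP}^{m+n}$, the same operation behaves as follows.

- **Facets (Theorem 3.1):** it yields a lifting of every facet of $\mathrm{BQP}^{m,n}$ after seventeen variables are added.
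- **Lower bound (Theorem 3.3):** for all $2\le m\le n$, it leaves a ratio of at least $3/2$ on a single 4-cycle.
- **Upper bound (Corollary 3.7):** its ratio is at most an absolute constant. The ratio is $1+O(D^{-1/6})$ when $Q$ is a $\{0,\pm1\}$-matrix with at least $D$ nonzeros in each row and column.

Our upper constant is large. We have not determined the exact worst-case ratio or the best exponent in Corollary 3.7. The results concern the strength of the inequalities and give no efficient separation procedure. In view of Corollary 3.2, none should be expected for the whole closure. It would be useful to find a tractable family of facets whose roundings retain a bounded ratio.
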